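\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{Capacity Bounds for Amplitude-Constrained Scalar Channels with Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks for which additive noises McKellips' bound on the amplitude-constrained AWGN channel remains valid, and for which it is exact. Let $A$ be the amplitude, let the noise have finite differential entropy $h$, and put $s=2Ae^{-h}$. For log-concave noise the capacity is at most $\log(1+s)$, with equality precisely for one-sided exponential noise and for uniform noise at integer $s$. The inequality is reversed for positive noise with a nonincreasing hazard rate. With no assumption on the shape of the noise, the capacity is at least $\log(2/e+s)$. Together with the entropy power inequality, this gives the capacity under every log-concave noise to within $\min\{0.325,\,0.39/s\}$ bits.
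\end{abstract}

\begin{IEEEkeywords}
Capacity, amplitude constraint, log-concave noise, test density
\end{IEEEkeywords}

\section{Introduction}
Smith \cite{Smith} showed that the capacity of the amplitude-constrained scalar Gaussian channel is achieved by a finite constellation, which in general has to be found numerically. An analytic upper bound was given by McKellips \cite{McKellips}. Thangaraj et al. \cite{TKB} derived and refined it with a test density that has a flat top and Gaussian tails, and Rassouli and Clerckx \cite{RC} tightened it by making those tails narrower than the noise. Fan et al. \cite{Fan} recently determined the high-SNR expansion of this capacity in terms of an implicitly defined constant.

The gain in \cite{RC} reflects the fact that a flat top with noise-shaped tails is not the optimal output of the Gaussian channel. Is there a noise for which it is the optimal output, and for which noises does it give a bound at all? The question makes sense because McKellips' bound can be written as $\log(1+s)$, where $s=2Ae^{-h}$ involves only the amplitude $A$ and the noise entropy $h$. We prove that the capacity $C$ satisfies
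\begin{equation}\label{main}
 s+\frac{2}{e}\ \leq\ e^{C}\ \leq\ s+1
\end{equation}
for every log-concave noise and every $A>0$, and we find all cases of equality on the right. In particular, McKellips' expression is exactly the largest capacity among log-concave noises of a given entropy. The left inequality needs only finite entropy. The right one is reversed for positive noise of finite entropy whose hazard rate is nonincreasing.

The capacities for uniform noise \cite{Oettli} and exponential noise \cite{RoseMian} are known; what we add about them is that they are the extremal cases. The standard lower bound for general noise is Shannon's entropy power bound $\frac12\log(1+s^2)$ \cite{Shannon}, which (\ref{main}) improves for $s>0.312$. Channels with log-concave noise were treated under an average power constraint in \cite{MK,MNT,MNR}. Applied with power $A^2$, those upper bounds remain more than one bit above $C$ as $A\to\infty$, whereas the gap in (\ref{main}) vanishes. The right side of (\ref{main}) can also be read as a reverse entropy power inequality. Unlike those in \cite{BNT,Line}, it lets one summand have an arbitrary law on an interval.

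Section \ref{prelim} fixes the notation, and the theorems are stated and proved in Section \ref{results}. Section \ref{numerical} evaluates them for Gaussian noise, Laplace noise and Rayleigh fading. Section \ref{conclusion} contains closing remarks, and three arguments are deferred to the appendices.

\section{Preliminaries}\label{prelim}
Consider the channel $Y=X+N$, where $N$ is independent of $X$ and has density $p$ and distribution function $F$. We write $\bar F=1-F$. Logarithms are natural, and we always assume that $h=-\E\log p(N)$ converges absolutely. For $A>0$, let
\begin{equation}
 C=\sup_{F_X:\,|X|\leq A}I(X;Y),\qquad s=2Ae^{-h},
\end{equation}
where $I(X;Y)=h(Y)-h$. The binary entropy function is denoted by $H$, the standard Gaussian density by $\psi$, and its tail probability by $Q$. For the AWGN channel, $p=\psi$ and $s=\sqrt{2P/(\pi e)}$ with $P=A^2$.

For an input with output density $f_Y$ and any test density $q_Y$,
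\begin{equation}\label{golden}
 I(X;Y)+D(f_Y\|q_Y)=\int D\big(p(\cdot-x)\|q_Y\big)\,dF_X(x),
\end{equation}
which gives the dual bound used in \cite{TKB,RC},
\begin{equation}\label{dual}
 C\leq\sup_{|x|\leq A}D\big(p(\cdot-x)\|q_Y\big).
\end{equation}
It is convenient to leave the test density unnormalized. Let $q\geq0$ be bounded, with integral $V$. The divergence of $p(\cdot-x)$ from $q/V$ equals $\log V-h-\E\log q(x+N)$. Hence $C\leq\log V-h$ whenever
\begin{equation}\label{feasible}
 \E\log q(x+N)\geq0\quad\text{for all }|x|\leq A.
\end{equation}

The noise is \emph{log-concave} if $p$ vanishes outside an open interval $(a,b)$, possibly unbounded, on which $\log p$ is finite and concave. Such a density is bounded, is continuous on $(a,b)$, has one-sided limits everywhere and has finite entropy. For each $u\geq0$, concavity also gives that
\begin{equation}\label{mlr}
 z\mapsto p(z+u)/p(z)\ \text{ is nonincreasing on }(a,b).
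\end{equation}

The next definition specifies where a tail of $p$ may be attached to a flat top. For real $t\in[a,b]$, let
\begin{align*}
 c_+(t)&=\exp\big(-\E[\log p(N)\mid N>t]\big),\\
 c_-(t)&=\exp\big(-\E[\log p(N)\mid N<t]\big).
\end{align*}
We call $t<b$ a \emph{right cut} if $c_+(t)p(t^+)\geq1$, and we call $t>a$ a \emph{left cut} if $c_-(t)p(t^-)\geq1$. To allow empty tails, a finite $b$ counts as a right cut and a finite $a$ as a left cut, with $c_+(b)=c_-(a)=e^h$.

\section{Main results}\label{results}
\textbf{Theorem 1.} Let $N$ be log-concave. For every $A>0$,
\begin{equation}\label{upper}
 C\leq\log(1+s).
\end{equation}
Equality holds if and only if either $N$ or $-N$ is a shifted exponential variable, or $N$ is uniform and $s$ is an integer.

More generally, if $t_+$ is a right cut, $t_-$ is a left cut and $2A\geq t_--t_+$, then
\begin{equation}\label{refined}
 C\leq\log(\kappa+s),
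\end{equation}
where
\begin{equation*}
 \kappa=e^{-h}\big[t_+-t_-+c_+(t_+)\bar F(t_+)+c_-(t_-)F(t_-)\big].
\end{equation*}

\begin{proof}
Write $c_\pm=c_\pm(t_\pm)$ and take
\begin{equation}\label{test}
 q(y)=\begin{cases}
 c_-\,p(y+A), & y<t_--A,\\
 1, & t_--A\leq y\leq t_++A,\\
 c_+\,p(y-A), & y>t_++A.
 \end{cases}
\end{equation}
Its integral is $V=e^h(\kappa+s)$. The flat part contributes nothing to (\ref{feasible}), so
\begin{align}
 \E\log q(x+N)&=\int_{t_+}^{b}p(z+A-x)\log\big(c_+p(z)\big)dz\nonumber\\
 &\quad+\int_{a}^{t_-}p(z-A-x)\log\big(c_-p(z)\big)dz.\label{split}
\end{align}
We use the following facts, which are proved in Appendix \ref{applemma}.

\textbf{Lemma.} Let $N$ be log-concave.

(i) If $t$ is a right cut and $u\geq0$, then
\begin{equation*}
 \int_t^b p(z+u)\log\big(c_+(t)p(z)\big)\,dz\geq0.
\end{equation*}

(ii) Some point $t_0$ is both a left and a right cut and satisfies $c_+(t_0)=c_-(t_0)=e^h$.

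For $|x|\leq A$, part (i) with $u=A-x$ shows that the first integral in (\ref{split}) is nonnegative. The same statement for $-N$, with $u=A+x$, handles the second. Thus (\ref{feasible}) holds and (\ref{refined}) follows. The choice $t_+=t_-=t_0$ is allowed for every $A$ and gives $\kappa=1$, which is (\ref{upper}). The cases of equality are settled in Appendix \ref{appequality}.
\end{proof}

The same test functions give a sphere-packing bound for log-concave noise and any nonempty compact input set $S\subset\mathbb{R}$:
\begin{equation}\label{packing}
 I(X;Y)\leq\log\frac{|S+T|}{|T|},\qquad T=[0,e^h],
\end{equation}
where $|\cdot|$ is Lebesgue measure. Indeed, $S+T$ has finitely many components $[x_j,x_j'+e^h]$, and the intervals $[x_j,x_j']$ cover $S$. For each of these intervals, take the corresponding translate of (\ref{test}) with $t_\pm=t_0$. The sum of these functions has integral $|S+T|$ and satisfies (\ref{feasible}) on $S$.

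The lower bound requires no assumption on the shape of $p$.

\textbf{Theorem 2.} For every noise density with finite entropy and every $A>0$,
\begin{equation}\label{lower}
 C\geq\log\left(\frac2e+s\right).
\end{equation}

\begin{proof}
Let $X$ be uniform on $[-A,A]$ with probability $\beta\in(0,1)$, and equal to each of $\pm A$ with probability $(1-\beta)/2$. The nonnegative functions
\begin{gather*}
 \lambda_1(y)=\bar F(y+A),\qquad \lambda_3(y)=F(y-A),\\
 \lambda_2(y)=F(y+A)-F(y-A)
\end{gather*}
sum to one. The output density is $f_Y=f_1+f_2+f_3$, where
\begin{gather*}
 f_1(y)=\tfrac{1-\beta}{2}\,p(y+A),\qquad f_3(y)=\tfrac{1-\beta}{2}\,p(y-A),\\
 f_2(y)=\tfrac{\beta}{2A}\,\lambda_2(y).
\end{gather*}
Each $f_i$ vanishes almost everywhere on $\{\lambda_i=0\}$, and the log-sum inequality gives
\begin{equation}\label{logsum}
 f_Y\log f_Y\leq\sum_{i=1}^3 f_i\log\frac{f_i}{\lambda_i}.
\end{equation}
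The term $i=2$ integrates to $\beta\log\frac{\beta}{2A}$. Since $F(N)$ is uniform on $(0,1)$, we have $\E\log F(N)=\E\log\bar F(N)=-1$. Each of the other two terms therefore integrates to
\begin{equation*}
 \frac{1-\beta}{2}\left(\log\frac{1-\beta}{2}-h+1\right).
\end{equation*}
Integrating (\ref{logsum}) and using $I(X;Y)=h(Y)-h$, we obtain
\begin{equation}\label{affine}
 I(X;Y)\geq H(\beta)+\beta\log s+(1-\beta)\log\frac2e.
\end{equation}
The choice $\beta=s/(s+2/e)$ yields (\ref{lower}).
\end{proof}

Because (\ref{affine}) is affine in $h$, it extends to vector channels with dependent noise. Let $\mathbf N\in\mathbb R^n$ have finite conditional entropies $h(N_i|N_1,\dots,N_{i-1})$, and let the inputs $X_i$ be independent copies of the variable above. The chain rule gives
\begin{equation*}
 I(\mathbf X;\mathbf Y)\geq\sum_{i=1}^n I(X_i;Y_i|N_1,\dots,N_{i-1}).
\end{equation*}
Apply (\ref{affine}) conditionally to each term, average, and optimize over the common $\beta$. Under the constraints $|X_i|\leq A$, the capacity is then at least
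\begin{equation}\label{vector}
 n\log\left(\frac2e+2Ae^{-h(\mathbf N)/n}\right).
\end{equation}

Some shape assumption is needed in Theorem 1. The next result covers, for example, Pareto noise and gamma or Weibull noise with shape parameter below one.

\textbf{Theorem 3.} Suppose that $N$ has support $[0,\infty)$ and finite entropy, and that its hazard rate $r=p/\bar F$ is nonincreasing on $(0,\infty)$. Then, for every $A>0$,
\begin{equation}\label{reverse}
 C\geq\log(1+s),
\end{equation}
and the inequality is strict unless $N$ is exponential.

\begin{proof}
Shift the input interval to $[0,L]$, where $L=2A$. The density $p=r\bar F$ is positive and nonincreasing on $(0,\infty)$, so its Laplace transform $\hat p$ satisfies
\begin{equation*}
 \theta\hat p(\theta)=\int_{(0,\infty)}(1-e^{-\theta z})\,d(-p)(z),\qquad\theta>0.
\end{equation*}
This is a positive function with a completely monotone derivative. The reciprocal of such a function is completely monotone, and hence is the Laplace transform of a locally finite measure $\nu\geq0$ on $[0,\infty)$ \cite[Sec.~XIII.4]{Feller}. Consequently $\nu*p=1$ almost everywhere on $(0,\infty)$.

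Let $\nu_L$ be the restriction of $\nu$ to $[0,L]$, and let $f=\nu_L*p$. Almost everywhere, $f=1$ on $(0,L)$ and $0<f\leq1$ on $(L,\infty)$. Put $m=\int_L^\infty f<\infty$.

If $m\geq e^h$, use the input proportional to $\nu_L$. Its output density is at most $1/(L+e^h)$ and is not uniform. Hence $h(Y)>\log(L+e^h)$, and (\ref{reverse}) holds strictly.

If $m<e^h$, add an atom of mass $e^h-m$ at $L$ before normalizing. With probability $\beta=L/(L+e^h)$, the output is uniform on $(0,L)$. Otherwise $Y-L$ follows a mixture of the densities
\begin{equation*}
 p_u(z)=p(z+u)/\bar F(u),\qquad z>0,\quad 0\leq u\leq L.
\end{equation*}
Given $N>u$, the variable $\bar F(N)/\bar F(u)$ is uniform on $(0,1)$. As in \cite{Ebrahimi}, this and the monotonicity of $r$ give
\begin{equation}\label{residual}
 h(p_u)=1-\E[\log r(N)|N>u]\geq1-\E\log r(N)=h.
\end{equation}
By concavity of entropy,
\begin{equation*}
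 h(Y)\geq H(\beta)+\beta\log L+(1-\beta)h=\log(L+e^h),
\end{equation*}
which is (\ref{reverse}). If $r$ is not constant, (\ref{residual}) is strict for all $u>0$. These values of $u$ have positive weight in the mixture, because $f=1$ on $(0,L)$ forces $\nu([0,L))>0$.
\end{proof}

\textbf{Corollary 1.} For every log-concave noise and every $A>0$, the difference $\log(1+s)-C$ lies between $0$ and $\min\{0.325,\,0.39/s\}$ bits.

\begin{proof}
By (\ref{upper}) and (\ref{lower}), the difference is nonnegative and at most $(1-2/e)/s$ nats, which is below $0.39/s$ bits. The entropy power inequality with a uniform input also gives $e^C\geq\sqrt{1+s^2}$. The two lower bounds cross at $s_0=e/4-1/e$. The ratio $(1+s)/\sqrt{1+s^2}$ increases on $(0,s_0]$, and $(1+s)/(s+2/e)$ decreases on $[s_0,\infty)$. Their common value at $s_0$ is $1.2522\ldots<2^{0.325}$.
\end{proof}

For Gaussian noise, the cuts in Theorem 1 can be chosen so that the tails begin inside $[-A,A]$. For $A\geq 2.5$, this gains more than any change to the variance or shape of tails that begin at $\pm A$.\footnote{Lapidoth et al. \cite{LMW} also treat the length of the flat part as a parameter, extending it beyond the input interval.}

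\textbf{Corollary 2.} For the AWGN channel with $A\geq0.8$,
\begin{equation}\label{gauss}
 C\leq\log\left(0.9737+\sqrt{\frac{2P}{\pi e}}\right).
\end{equation}
For $A\geq2.5$, this is strictly smaller than the right side of (\ref{dual}) for every test density that is constant on $[-A,A]$.

\begin{proof}
We have $\E[N^2|N>t]=1+t\psi(t)/Q(t)$, and $t$ is a right cut exactly when this is at least $t^2$. At $t=-0.8$ the two sides are $0.7059\ldots$ and $0.64$. By symmetry we may take $t_+=t$ and $t_-=-t$ in (\ref{refined}), which gives
\begin{equation*}
 \kappa=2Q(t)\exp\left(\frac{t\psi(t)}{2Q(t)}\right)+\frac{2t}{\sqrt{2\pi e}}=0.9736\ldots.
\end{equation*}
The comparison with other test densities is made in Appendix \ref{appflat}.
\end{proof}

\section{Numerical results}\label{numerical}
Table \ref{tab} compares closed-form bounds for the AWGN channel. At $A=10$, the interval between them shrinks from $0.24$ to $0.06$ bits. The bound of \cite{RC} is still better than (\ref{gauss}) at smaller amplitudes such as $A=1.4$, and numerically optimized constellations achieve more than (\ref{lower}).

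\begin{table}[h]
\centering
\caption{Bounds for the AWGN channel, in bits.}\label{tab}
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{Lower} & \multicolumn{2}{c}{Upper}\\
$A$ & \cite{Shannon} & (\ref{lower}) & (\ref{gauss}) & \cite{RC}\\ \hline
1.5 & 0.305 & 0.548 & 0.765 & 0.769\\
2 & 0.477 & 0.769 & 0.957 & 0.976\\
3 & 0.818 & 1.129 & 1.278 & 1.294\\
5 & 1.389 & 1.658 & 1.763 & 1.774\\
10 & 2.305 & 2.479 & 2.539 & 2.546
\end{tabular}
\end{table}

By \cite[Th.~1.3]{Fan}, the quantity $\sqrt{\pi e/2}\,e^{C}-A$ tends to a constant $\alpha_*$ as $A\to\infty$. The explicit bounds in that theorem are $0.903<\alpha_*<2.067$. Inequalities (\ref{lower}) and (\ref{gauss}) narrow them to
\begin{equation*}
 1.520<\alpha_*<2.013.
\end{equation*}

For Laplace noise, $p(z)=e^{-|z|}/2$ and $s=A/e$. A point $-\tau\leq0$ is a right cut when $1-\tau\geq e^{-\tau}/2$. Taking $\tau=0.75$ gives
\begin{equation*}
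 \frac Ae+0.7357\leq e^C\leq\frac Ae+0.9356,\qquad A\geq0.75.
\end{equation*}

Finally, consider memoryless noncoherent Rayleigh fading, $Y=GX+W$ with $|X|^2\leq P$, where $G$ and $W$ are independent standard complex Gaussian variables. The usual sufficient statistic is
\begin{equation*}
 \log|Y|^2=\log(1+|X|^2)+N.
\end{equation*}
Here $N$ is independent of $X$ and has the log-concave density $\exp(z-e^z)$. Its entropy is $1+\gamma$, where $\gamma$ is Euler's constant. Hence, for every $P>0$,
\begin{equation*}
 \frac2e+\frac{\log(1+P)}{e^{1+\gamma}}\leq e^C\leq1+\frac{\log(1+P)}{e^{1+\gamma}}.
\end{equation*}
This is a nonasymptotic form of the expansion $C=\log\log P-1-\gamma+o(1)$ of Lapidoth and Moser \cite{LM}.

\section{Conclusion}\label{conclusion}
McKellips' expression bounds the amplitude-constrained capacity for every log-concave noise, and within this class only one-sided exponential noise attains it at all amplitudes. Throughout the class, $e^C$ differs from $s$ by an amount between $2/e$ and $1$.

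We have not determined the best constant in Theorem 2. It cannot exceed $\sqrt{1-2/(\pi e)}<0.876$, as one sees by minimizing $\sqrt{1+P}-\sqrt{2P/(\pi e)}$, which bounds $e^C-s$ for the AWGN channel. An upper bound to accompany (\ref{vector}) for dependent log-concave noise is also left open.

\appendices
\section{Proof of the lemma}\label{applemma}
(i) This is the single-crossing argument of total positivity \cite{Karlin}. Assume $t<b$, and put $w(z)=\log(c_+(t)p(z))$ on $(t,b)$. The function $w$ is concave and bounded above, with
\begin{equation*}
 w(t^+)\geq0,\qquad\int_t^b w(z)p(z)\,dz=0.
\end{equation*}
If $w\equiv0$, the claim is trivial. Otherwise $w$ takes both signs. Concavity and $w(t^+)\geq0$ then give a point $z_0\in(t,b)$ such that $w>0$ on $(t,z_0)$ and $w\leq0$ on $[z_0,b)$.

Let $\rho(z)=p(z+u)/p(z)$. By (\ref{mlr}), we have $w(z)\rho(z)\geq w(z)\rho(z_0)$ on all of $(t,b)$. Therefore
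\begin{equation*}
 \int_t^b w(z)p(z+u)\,dz\geq\rho(z_0)\int_t^b w(z)p(z)\,dz=0.
\end{equation*}

(ii) Now put $w=h+\log p$ on $(a,b)$, so that $\int_a^b wp=0$. The set $\{w\geq0\}$ is an interval. Its length is positive because $\int_a^b wp=0$, and finite because $p\geq e^{-h}$ on it. Let $z_1<z_2$ be its endpoints. The continuous function $\Gamma(t)=\int_a^t wp$ satisfies
\begin{equation*}
 \Gamma(z_1)\leq0,\qquad\Gamma(z_2)=-\int_{z_2}^b wp\geq0,
\end{equation*}
so it vanishes at some $t_0\in[z_1,z_2]$. Then $wp$ integrates to zero on each side of $t_0$, which means $c_\pm(t_0)=e^h$. The limit of $w$ at $t_0$ from within $(a,b)$ is nonnegative, so $t_0$ is a cut on both sides.

\section{Equality in Theorem 1}\label{appequality}
Capacity is unchanged by shifts and reflections of the noise, so Theorem 3 gives equality in the exponential case. If $N$ is uniform, its support has length $e^h$. When $s$ is an integer, $s+1$ equally spaced inputs can then be distinguished without error, and equality holds again.

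Conversely, suppose $C=\log(1+s)$. Let $q$ be given by (\ref{test}) with $t_\pm=t_0$, let $V=2A+e^h$, and let $w=h+\log p$. By (\ref{golden}), $D(f_Y\|q/V)\to0$ along a sequence of inputs approaching capacity. Pinsker's inequality and weak compactness then give a measure $\mu\geq0$ on $[-A,A]$, of mass $V$, such that
\begin{equation}\label{conv}
 \mu*p=q\quad\text{almost everywhere}.
\end{equation}
By dominated convergence, one-sided limits can be taken inside the convolution. The jumps of $q$ are therefore
\begin{equation}\label{jump}
 q(y^+)-q(y^-)=\mu\{y-a\}p(a^+)-\mu\{y-b\}p(b^-),
\end{equation}
where a term with an infinite endpoint is omitted.

If $t_0<b$, then (\ref{conv}) on the right tail reads
\begin{equation}\label{ratio}
 \int\frac{p(z+A-x)}{p(z)}\,d\mu(x)=e^h
\end{equation}
for almost every $z\in(t_0,b)$. Each ratio is nonincreasing in $z$, so for $\mu$-almost every $x$ it is constant on $(t_0,b)$. Also $\mu\{A\}\leq e^h<V$ by (\ref{ratio}), so the ratio is constant for some $x<A$.

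\emph{Unbounded support.} After a reflection we may assume $b=\infty$. For some $u>0$, the difference $\log p(z+u)-\log p(z)$ is constant on $(t_0,\infty)$. The right derivative of $\log p$ is then both periodic and nonincreasing there, hence constant. Thus $p$ is exponential on $(t_0,\infty)$, and $\E[w(N)|N>t_0]=0$ gives $w(t_0^+)=1$.

If $t_0>a$, then $p$ is continuous at $t_0$, and $q$ jumps down from $e$ to $1$ at $t_0-A$. But (\ref{jump}) with $b=\infty$ allows only upward jumps. Hence $t_0=a$, and $N$ is a shifted exponential variable.

\emph{Bounded support.} If $t_0<b$, the ratio in (\ref{ratio}) vanishes near $b$ for each $x<A$, so $\mu\{A\}=e^h$. In the same way, $\mu\{-A\}=e^h$ if $t_0>a$.

Suppose first that $a<t_0<b$. Both atoms are present, and (\ref{conv}) on the flat part of $q$ gives $e^hp\leq1$ in a neighbourhood of $t_0$. Since $w(t_0)\geq0$, the concave function $w$ has a local maximum equal to zero at $t_0$. So $w\leq0$ throughout $(a,b)$, and $\int wp=0$ forces $w\equiv0$.

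Otherwise, after a reflection, $t_0=a$. The measure $\mu'=\mu-e^h\delta_A$ is nonnegative, and $\mu'*p$ is the indicator of $(a-A,a+A)$ almost everywhere. Formula (\ref{jump}), applied to the two jumps of this indicator, shows that $\mu'$ has atoms of masses $m_1,m_2$ with
\begin{equation*}
 m_1p(a^+)\geq1,\qquad m_2p(b^-)\geq1.
\end{equation*}
On the other hand, $\mu'*p\leq1$ gives $m_i\sup p\leq1$. Hence $p(a^+)=p(b^-)=\sup p$, and log-concavity makes $p$ constant on $(a,b)$.

In both cases $N$ is uniform on an interval of length $e^h$, and $q/V$ is uniform on an interval of length $V$. The characteristic function of $N$ vanishes at $2\pi e^{-h}$. By (\ref{conv}) so does that of $q/V$, and therefore $Ve^{-h}=1+s$ is an integer.

\section{Test densities that are flat on $[-A,A]$}\label{appflat}
Let $p=\psi$ and $A\geq2.5$, so that $e^h=\sqrt{2\pi e}<2A$. Put
\begin{equation*}
 f(y)=e^h\psi(y-A)+e^h\psi(y+A)+c\,\psi(y),
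\end{equation*}
where $c$ is chosen to make $\int_{-A}^Af=2A$. Explicitly,
\begin{equation*}
 c\,(1-2Q(A))=2A-e^h(1-2Q(2A)),
\end{equation*}
and $AQ(A)\leq\psi(A)$ shows that $0\leq c\leq2A$. Let $\tilde f$ equal $1$ on $[-A,A]$ and $f$ elsewhere. The two functions have the same integral $M$, and $f/M$ is the output density of an input on $\{-A,0,A\}$.

Let $q_Y$ be constant on $[-A,A]$, and let $U$ be the right side of (\ref{dual}), which we may assume finite. Averaging over the above input and applying Gibbs' inequality,
\begin{align*}
 U+h&\geq-\frac1M\int f\log q_Y\\
 &=-\frac1M\int\tilde f\log q_Y\ \geq\ h(\tilde f/M).
\end{align*}
Write $\eta(v)=v-v\log v$. Since $e^x\geq1+x$,
\begin{align}
 e^{U+h}&\geq M\big(1+h(\tilde f/M)-\log M\big)\nonumber\\
 &=\int\eta(\tilde f)=2A+2\int_A^\infty\eta(f).\label{eta}
\end{align}
On $(A,\infty)$, the function $f_0(y)=e^h\psi(y-A)$ satisfies
\begin{equation*}
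 f_0\leq f\leq\sqrt e+e^h\psi(2A)+2A\psi(A)<e.
\end{equation*}
Because $\eta'\geq-1$ on $(0,e]$, it follows that $\eta(f)\geq\eta(f_0)-(f-f_0)$ there. Moreover $\int_A^\infty\eta(f_0)=e^h/2$, and
\begin{equation*}
 \int_A^\infty(f-f_0)\leq2AQ(2A)+2AQ(A)\leq3\psi(A).
\end{equation*}
Substituting in (\ref{eta}) gives
\begin{equation*}
 e^U\geq s+1-6e^{-h}\psi(A)\geq s+1-0.58\,e^{-A^2/2}.
\end{equation*}
For $A\geq2.5$ the last expression exceeds $s+0.974$, which proves the second claim of Corollary 2.

\end{document}
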